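\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\dg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Equilibrium HJB Equations for Controlled Forward-Backward SDEs:
Short Proofs of Verification and of Semilinear Well-Posedness}
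\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wang, Yong and Zhou associated a nonlocal parabolic system, the equilibrium
Hamilton--Jacobi--Bellman (HJB) equation, with the time-inconsistent control of a
forward-backward stochastic differential equation whose cost is given by a backward
stochastic Volterra integral equation. We give short proofs of their two main theorems.
When the diffusion is uncontrolled and uniformly nondegenerate, and the coefficients are
smooth and bounded with bounded derivatives, the system has, on any finite horizon,
exactly one classical solution that is bounded together with its gradient in the state.
We obtain it from a contraction on the whole time interval, in a weighted supremum norm,
acting on the diagonal values of the solution. The verification theorem, for Lipschitz data
and a classical solution subject to growth conditions, follows from one energy estimate.
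In that theorem the diffusion may be controlled and degenerate.

\medskip
\noindent{\bf Keywords.} Time-inconsistency, forward-backward stochastic differential
equation, backward stochastic Volterra integral equation, equilibrium HJB equation,
verification theorem, weighted norm.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 35K58, 60H10, 60H20, 49L20.

\section{Introduction}

Fix a horizon $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability
space $(\Omega,\cF,\mathbb P)$, with augmented filtration $\{\cF_t\}$. Given a nonempty
Borel set $U\subseteq\R^\ell$, let $\mathscr U[t,T]$ be the set of $U$-valued, progressively
measurable, square-integrable processes on $[t,T]$. An \emph{initial pair} $(t,\xi)$
consists of $t\in[0,T)$ and $\xi\in L^2_{\cF_t}(\Omega;\R^n)$. For
$u(\cdot)\in\mathscr U[t,T]$, the state $(X,Y,Z)$ takes values in
$\R^n\times\R^m\times\R^{m\times d}$ and solves the forward-backward stochastic
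differential equation (FBSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\\
&dY(s)=-g(s,X(s),u(s),Y(s),Z(s))\,ds+Z(s)\,dW(s),\\
&X(t)=\xi,\qquad Y(T)=h(X(T)).
\end{aligned}\right.
\end{equation}
The cost is $J(t,\xi;u(\cdot))=Y^0(t)$, where $(Y^0,Z^0)$ is the adapted solution of the
scalar backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{cost}
\begin{aligned}
Y^0(r)&=h^0(r,X(r),X(T),Y(r))-\int_r^TZ^0(r,s)\,dW(s)\\
&\quad+\int_r^Tg^0\big(r,s,X(r),X(s),u(s),Y(s),Z(s),Y^0(s),Z^0(r,s)\big)\,ds,
\qquad r\in[t,T].
\end{aligned}
\end{equation}

\medskip
\noindent{\bf Problem (N).} Given $(t,\xi)$, minimize $J(t,\xi;u(\cdot))$ over
$\mathscr U[t,T]$.
\medskip

This problem was posed by Wang--Yong--Zhou \cite{WYZ}, who showed that a control optimal
at one time need not stay optimal later. In the tradition of Strotz \cite{Strotz},
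Yong \cite{Yong2012} and Bj\"ork--Khapko--Murgoci \cite{BKM}, they looked instead for an
equilibrium strategy. Their equilibrium HJB equation has two unknowns, $\Th(s,x)$ and
$\Th^0(t,s,\tx,x,y)$, and they proved two theorems about it. A classical solution with
bounded derivatives produces an equilibrium strategy \cite[Theorem 2.7 and Section 6]{WYZ}.
The equation is well-posed when the diffusion is uncontrolled and nondegenerate and the
coefficients are bounded and smooth \cite[Theorem 2.10]{WYZ}. All our references to
\cite{WYZ} are to the arXiv version of September 2022.

For equations that are nonlocal in time only, well-posedness goes back to
Yong \cite{Yong2012}; see also Wei--Yong--Yu \cite{WYY}, Wang--Yong \cite{WY} and, for
controlled diffusions, Lei--Pun \cite{LP1} and L\"u--Ma--Wang \cite{LMW}. The equation of
\cite{WYZ} has a further difficulty. Its coefficients depend on $\Th^0$, $\Th^0_x$ and
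$\Th^0_y$ at the point $(s,s,x,x,\Th(s,x))$. This point moves with the unknown, and the
equation has no smoothing effect in $y$. In \cite{WYZ} the difficulty is met by a long
series of H\"older estimates in all five variables. Our purpose is to show that much less
is needed.

\begin{enumerate}[(i)]
\item We prove the well-posedness theorem under the assumption of \cite{WYZ}, for all
$m$, $n$ and $T$ (Theorem \ref{thm:wp}). We regard $\Th^0_y$ as a third unknown and freeze
the diagonal values. What remains is a local triangular system with parameter
$(t,\tx,y)$. One stability estimate for this system, used twice, gives Lipschitz
dependence on the parameter and then a contraction on all of $[0,T]$.

\item We prove the verification theorem for Lipschitz data and a classical solution
obeying growth conditions (Theorem \ref{thm:ver}). We subtract $(\Th,\Th^0)$ from the
backward processes along the perturbed state and estimate the difference in $L^2$. The
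nondegeneracy condition used in \cite[Section 6]{WYZ} is not required.
\end{enumerate}

Beyond standard calculus, the tools we quote are the solvability of
\eqref{state}--\eqref{cost}, which is needed to define $J$, and the Gaussian bounds and
Schauder theorem for a linear, local parabolic equation. No result of \cite{WYZ} is used.
As in that paper, the well-posedness theorem does not cover controlled diffusions or
unbounded coefficients.

Section \ref{sec:main} contains the statements. Section \ref{sec:comp} compares the proofs
with earlier ones and records where the ideas come from. Verification is proved in
Section \ref{sec:ver} and well-posedness in Section \ref{sec:proofs}; these two sections
are independent.

\section{The Main Results}\label{sec:main}

\subsection{Preliminaries: Notation and Assumptions}

Put $Q=[0,T]\times\R^n$ and $\Delta^*=\{(t,s):0\le t\le s\le T\}$. For an $\R^j$-valued
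function $w$, the gradient $w_x$ is a $j\times n$ matrix, and $\tr[w_{xx}a]$ is taken
componentwise. We write $C^j_b$ for the functions whose derivatives of order $0,\dots,j$ are
bounded and continuous, and $C_b=C^0_b$. For $\alpha\in(0,1)$ and $f$ defined on $Q$, let
\[
|f|_\alpha=\sup|f|+\sup_{(s,x)\ne(s',x')}
\frac{|f(s,x)-f(s',x')|}{(|x-x'|+|s-s'|^{1/2})^\alpha}.
\]
The norm of $C^{1+\alpha/2,2+\alpha}$ is
$|w|_\alpha+|w_s|_\alpha+|w_x|_\alpha+|w_{xx}|_\alpha$. The letter $K$ denotes a constant
that may change at each occurrence. In \cite{WYZ} one has $d=1$; we allow any $d$, since
nondegeneracy requires $d\ge n$. The assumptions on the control problem are those of
\cite{WYZ}.

\medskip
\noindent{\bf (H1)} The maps $b,\sigma,g,h$ are continuous, and Lipschitz in $(x,y,z)$
uniformly in $(s,u)$. At $(x,y,z)=0$ they are bounded by $K(1+|u|)$.

\medskip
\noindent{\bf (H2)} The maps $h^0(t,\tx,x,y)$ and $g^0(t,s,\tx,x,u,y,z,y^0,z^0)$, with
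$(t,s)\in\Delta^*$, are continuous, and Lipschitz in $(t,\tx,x,y,z,y^0,z^0)$ uniformly in
$(s,u)$. At $(\tx,x,y,z,y^0,z^0)=0$ they are bounded by $K(1+|u|)$.

\medskip
Under (H1)--(H2), equations \eqref{state} and \eqref{cost} have unique adapted solutions,
\eqref{cost} holds almost surely for each $r$, and
\[
\E\Big[\sup_{s}\big(|X(s)|^2+|Y(s)|^2\big)+\int_t^T|Z(s)|^2ds\Big]
+\sup_r\E\Big[|Y^0(r)|^2+\int_r^T|Z^0(r,s)|^2ds\Big]<\infty;
\]
see Yong--Zhou \cite[Chapters 1 and 7]{YZ} and Yong \cite{Yong2008}.

\subsection{Equilibrium Strategies and Their Verification}

\begin{definition}
A Borel map $\bar\Psi:Q\to U$ is a \emph{feedback strategy} if, for each initial pair,
\eqref{state} with $u(s)=\bar\Psi(s,X(s))$ has a unique adapted solution and this control
lies in $\mathscr U[t,T]$. For $u\in L^2_{\cF_t}(\Omega;U)$ and $0\le\e<T-t$, let $\Psi^\e$
use $u$ on $[t,t+\e)$ and the feedback $\bar\Psi$ on $[t+\e,T]$. We call $\bar\Psi$ an
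\emph{equilibrium strategy} if, along its closed-loop state $\bar X$,
\[
\liminf_{\e\downarrow0}\frac{J(t,\bar X(t);\Psi^\e)-J(t,\bar X(t);\bar\Psi)}{\e}\ge0
\qquad\text{for all } t\in[0,T),\ u\in L^2_{\cF_t}(\Omega;U).
\]
\end{definition}

Each cost is defined up to a null set, so limits in $\e$ are understood almost surely along
an arbitrary sequence $\e\downarrow0$.

Let $a=\frac12\sigma\sigma^\top$. With $a,b,\sigma$ evaluated at $(s,x,u)$, the
Hamiltonians are
\begin{align*}
H(s,x,u,\theta,p,P)&=\tr[Pa]+pb+g(s,x,u,\theta,p\sigma),\\
H^0(t,s,\tx,x,u,\theta,p,\theta^0,p^0,P^0)
&=\tr[P^0a]+p^0b+g^0(t,s,\tx,x,u,\theta,p\sigma,\theta^0,p^0\sigma).
\end{align*}

\noindent{\bf (H3)} For every $q^0\in\R^{1\times m}$ and all values of the other arguments,
$u\mapsto H^0+q^0H$ attains its minimum over $U$ at a point
$\psi(t,s,\tx,x,\theta,p,P,\theta^0,p^0,q^0,P^0)$.

\medskip
The unknowns are $\Th:Q\to\R^m$ and
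$\Th^0:\Delta^*\times\R^n\times\R^n\times\R^m\to\R$. The \emph{diagonal value} of a function
$\varphi(t,s,\tx,x,y)$ is
\[
\dg{\varphi}(s,x)=\varphi(s,s,x,x,\Th(s,x)).
\]
Define the residuals
\begin{align*}
R(s,x,u)&=\Th_s+H(s,x,u,\Th,\Th_x,\Th_{xx}),\\
R^0(t,s,\tx,x,y,u)&=\Th^0_s+H^0\big(t,s,\tx,x,u,\Th,\Th_x,\dg{\Th^0},\Th^0_x,\Th^0_{xx}\big).
\end{align*}
Here $\Th$, its derivatives and all diagonal values are taken at $(s,x)$, while
$\Th^0_s,\Th^0_x,\Th^0_{xx}$ are taken at $(t,s,\tx,x,y)$. The \emph{equilibrium HJB
equation} of \cite{WYZ} is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&R(s,x,\bar\Psi(s,x))=0,\qquad R^0(t,s,\tx,x,y,\bar\Psi(s,x))=0,\\
&\Th(T,x)=h(x),\qquad \Th^0(t,T,\tx,x,y)=h^0(t,\tx,x,y),\\
&\bar\Psi(s,x)=\psi\big(s,s,x,x,\Th,\Th_x,\Th_{xx},
\dg{\Th^0},\dg{\Th^0_x},\dg{\Th^0_y},\dg{\Th^0_{xx}}\big).
\end{aligned}\right.
\end{equation}
A solution is \emph{classical} if $\Th$, $\Th^0$ and their derivatives occurring in
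\eqref{HJB} are jointly continuous up to the boundary. For such a solution put
\begin{equation}\label{Lambda}
\Lambda(s,x,u)=R^0(s,s,x,x,\Th(s,x),u)+\dg{\Th^0_y}(s,x)\,R(s,x,u).
\end{equation}
Up to a term free of $u$, this is the function that $\bar\Psi(s,x)$ minimizes. It vanishes
at $u=\bar\Psi(s,x)$ by \eqref{HJB}. Hence $\Lambda\ge0$.

In \cite[Section 6]{WYZ} the solution is assumed to be bounded with bounded derivatives.
We use the weaker condition that, for some $K,\nu\ge0$,
\begin{equation}\label{growth}
\begin{gathered}
|\Th_x|+|\Th^0_x|+|\Th^0_y|\le K,\qquad |\Th^0|\le K(1+|\tx|+|x|+|y|),\\
|\Th_s|+|\Th_{xx}|+|\Th^0_s|+|\Th^0_{xx}|\le K(1+|x|)^\nu .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:ver}
Assume {\rm(H1)--(H3)}. Let $(\Th,\Th^0)$ be a classical solution of \eqref{HJB} satisfying
\eqref{growth}, and suppose that $\bar\Psi$ is a feedback strategy. Then, for every initial
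pair $(t,\xi)$ and every $u\in L^2_{\cF_t}(\Omega;U)$,
\[
J(t,\xi;\bar\Psi)=\dg{\Th^0}(t,\xi),\qquad
\lim_{\e\downarrow0}\frac{J(t,\xi;\Psi^\e)-J(t,\xi;\bar\Psi)}{\e}=\Lambda(t,\xi,u)\ge0 .
\]
In particular, $\bar\Psi$ is an equilibrium strategy.
\end{theorem}

\begin{remark}
Some growth condition is necessary. Take $n=m=d=1$, $U=\R$, $\sigma=\sqrt2$,
$b=g=h=h^0=0$ and $g^0=\sqrt{1+(u-\sin y)^2}-1$. Let $\Th$ be a nonzero Tychonoff solution
of $\Th_s+\Th_{xx}=0$, $\Th(T,\cdot)=0$. Then $(\Th,0)$ solves \eqref{HJB} with the feedback
strategy $\bar\Psi=\sin\Th$. But $Y=0$ for every control, so the deviation $u=0$ lowers the
cost to first order wherever $\sin\Th\ne0$.
\end{remark}

\subsection{Well-Posedness for an Uncontrolled Diffusion}

Now let $\sigma=\sigma(s,x)$. The terms containing $P$ and $P^0$ play no part in the
minimization, and we take $\psi$ independent of them. Then
$\bar\Psi(s,x)=\psi(s,s,x,x,D(s,x))$, where
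\begin{equation}\label{D}
D=\big(\Th,\Th_x,\dg{\Th^0},\dg{\Th^0_x},\dg{\Th^0_y}\big):\ Q\longrightarrow
\mathbb D:=\R^m\times\R^{m\times n}\times\R\times\R^{1\times n}\times\R^{1\times m}.
\end{equation}
For a point $D=(\theta,p,\theta^0,p^0,q^0)$ of $\mathbb D$ and $\bar u=\psi(s,s,x,x,D)$, set
\begin{gather*}
\tilde b(s,x,D)=b(s,x,\bar u),\qquad \tilde g(s,x,D)=g(s,x,\bar u,\theta,p\sigma),\\
\tilde g^0(t,s,\tx,x,D,\hat p)=g^0(t,s,\tx,x,\bar u,\theta,p\sigma,\theta^0,\hat p\sigma).
\end{gather*}
With $\cL w=\tr[w_{xx}a(s,x)]$ and $D$ given by \eqref{D}, equation \eqref{HJB} becomes
\begin{equation}\label{semi}
\left\{\begin{aligned}
&\Th_s+\cL\Th+\Th_x\,\tilde b(s,x,D(s,x))+\tilde g(s,x,D(s,x))=0,\\
&\Th^0_s+\cL\Th^0+\Th^0_x\,\tilde b(s,x,D(s,x))
+\tilde g^0\big(t,s,\tx,x,D(s,x),\Th^0_x\big)=0,\\
&\Th(T,x)=h(x),\qquad\Th^0(t,T,\tx,x,y)=h^0(t,\tx,x,y).
\end{aligned}\right.
\end{equation}
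Assumption (H4) of \cite{WYZ} asks for uniform ellipticity, and for bounded coefficients
with as many bounded derivatives as the proof calls for. The following orders suffice.

\medskip
\noindent{\bf (H4)} $a,\tilde b,\tilde g\in C^1_b$, \ $\tilde g^0\in C^2_b$, \
$h,h^0\in C^3_b$, and $a\ge a_0I$ for some $a_0>0$.

\begin{theorem}\label{thm:wp}
Under {\rm(H4)}, equation \eqref{semi} has exactly one classical solution for which $\Th$,
$\Th_x$, $\Th^0$ and $\Th^0_x$ are bounded. For each $\alpha\in(0,1)$, the functions $\Th$
and $\Th^0(t,\cdot,\tx,\cdot,y)$ are bounded in $C^{1+\alpha/2,2+\alpha}$ uniformly in
$(t,\tx,y)$. Moreover, $\Th^0_y$ is bounded, and $D$ is Lipschitz in $x$ uniformly in $s$.
\end{theorem}

The uniqueness class contains the H\"older class in which \cite[Section 7]{WYZ} works.

\begin{corollary}
Assume {\rm(H1)--(H4)}, with $\sigma=\sigma(s,x)$ and $\psi$ Lipschitz. Then the map
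$\bar\Psi$ obtained from Theorem \ref{thm:wp} is an equilibrium strategy.
\end{corollary}

\begin{proof}
The closed-loop drift $\tilde b(s,x,D(s,x))$ is bounded and Lipschitz in $x$, and $\bar\Psi$
is continuous with linear growth. So $\bar\Psi$ is a feedback strategy. Since
\eqref{growth} holds, Theorem \ref{thm:ver} applies.
\end{proof}

\section{Comparisons with Earlier Work}\label{sec:comp}

\subsection{Comparison with Wang--Yong--Zhou \cite{WYZ}}

The well-posedness proof in \cite[Section 7.1]{WYZ}, written for $m=1$, iterates the pair
$(\Th,\Th^0)$ in $C^{\alpha/2,1+\alpha}\times C^{\alpha/2,\alpha/2,\alpha,1+\alpha,2}$. The
components of this norm, which involve derivatives up to $\Th^0_{xyy}$, are estimated for
one iterate and again for the difference of two. This gives a contraction on a short
interval, and a further a priori estimate continues the solution.

Here the iteration takes place in $C_b(Q;\mathbb D)$. To compare two iterates at the moving
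point $y=\Th(s,x)$, one needs a Lipschitz bound in $y$ for one of them, but only a supremum
bound for their difference. Thus we estimate no H\"older norm of a difference, form no second
$y$-derivative of $\Th^0$, and need no continuation argument. Two observations are taken from
\cite{WYZ}. Bounds on the gradient and in the parameters can be made independent of the
frozen coefficients \cite[Lemmas 7.2--7.3]{WYZ}, and $\Th^0_y$ obeys an equation of its own
\cite[Section 3.2 and the proof of Lemma 7.3]{WYZ}.

For verification, \cite{WYZ} represents the perturbed cost by Feynman--Kac formulas and two
auxiliary parabolic equations on $[t,t+\e]$. It then proves that their solutions converge,
one of them with its second derivatives, and this is where nondegeneracy enters.
Section \ref{sec:ver} uses no auxiliary parabolic equation. Subtracting a smooth function
from a backward equation on a short interval, with an error of order $\e^{3/2}$, is a device
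from Peng's treatment of HJB equations for recursive costs \cite{Peng}; see also
Buckdahn--Li \cite{BL}. We apply it to \eqref{state} and \eqref{cost} together, keeping the
perturbed value $Y(r)$ in the last argument of $\Th^0$.

\subsection{Comparison with Yong \cite{Yong2012} and Later Results}

Freezing the diagonal and estimating through the fundamental solution is the method of
Yong \cite{Yong2012}, where the diagonal is $\Th^0(s,s,x)$. Our proof shows that supremum
norms remain sufficient for \eqref{semi} once $\Th^0_y$ is counted among the unknowns.
Adjoining a parameter derivative as a new unknown appears, for the initial time, in
Hern\'andez--Possama\"i \cite{HP} and Lei--Pun \cite{LP1}. Exponential weights as a
substitute for continuation are due to Bielecki \cite{Bielecki}.

Dependence on the initial state is treated by Lei--Pun \cite{LP2} through nonlocal parabolic
equations, and by Possama\"i--Rodriguez Polo \cite{PR} through systems of backward equations.
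Huang--Yu--Zhang \cite{HYZ} solve an entropy-regularized equation, which includes a nonlinear
function of an expectation, by policy iteration. L\"u--Ma--Wang \cite{LMW} iterate a diagonal
value on the whole horizon and obtain global well-posedness with a controlled diffusion.
Their costs are additive and depend on the initial time, and their reduction does not extend
to dependence on the initial state \cite[Remark 3.1]{LMW}. To our knowledge, none of these
results contains Theorem \ref{thm:wp}.

\section{Proof of the Verification Theorem}\label{sec:ver}

Fix $(t,\xi)$, $u$ and $\e\in[0,T-t)$. Let $(X,Y,Z,Y^0,Z^0)$ solve
\eqref{state}--\eqref{cost} under $\Psi^\e$, and let $u^\e(\cdot)\in\mathscr U[t,T]$ be the
resulting control. On $[t,t+\e]$, the process $X$ coincides with the forward state $X^u$ of
the constant control $u$, which does not depend on $\e$.

\medskip
\noindent{\bf Step 1. The equation for the difference.}
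For $t\le r\le s\le T$ let
\[
Y^0(r;s)=Y^0(r)-\int_r^sg^0(r,\tau,\dots)\,d\tau+\int_r^sZ^0(r,\tau)\,dW(\tau),
\]
with the same integrand as in \eqref{cost}, so that $Y^0(r;T)=h^0(r,X(r),X(T),Y(r))$. Put
\[
\delta(r,s)=\begin{pmatrix}Y(s)-\Th\\ Y^0(r;s)-\Th^0\end{pmatrix},\qquad
\zeta(r,s)=\begin{pmatrix}Z(s)-\Th_x\sigma\\ Z^0(r,s)-\Th^0_x\sigma\end{pmatrix},\qquad
\rho(r,s)=\begin{pmatrix}R\\ R^0\end{pmatrix},
\]
where the arguments $(t,s,\tx,x,y,u)$ of all functions are replaced by
$(r,s,X(r),X(s),Y(r),u^\e(s))$. By \eqref{growth}, the expectations
$\E\sup_s|\delta(r,s)|^2$ and $\E\int_r^T|\zeta(r,s)|^2ds$ are bounded in $r$.

For fixed $r$ the parameters $X(r),Y(r)$ are $\cF_r$-measurable, so It\^o's formula in $s$
gives
\begin{equation}\label{diff}
d\delta(r,s)=-\big[\rho(r,s)+\cE(r,s)\big]ds+\zeta(r,s)\,dW(s),\qquad\delta(r,T)=0,
\end{equation}
where, omitting the arguments common to both terms,
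\[
\cE(r,s)=\begin{pmatrix}
g(Y(s),Z(s))-g(\Th,\Th_x\sigma)\\[2pt]
g^0\big(Y(s),Z(s),Y^0(s),Z^0(r,s)\big)
-g^0\big(\Th,\Th_x\sigma,\dg{\Th^0}(s,X(s)),\Th^0_x\sigma\big)
\end{pmatrix}.
\]
Denote the two components of $\delta(s,s)$ by $\delta^1(s)\in\R^m$ and $\delta^0(s)\in\R$.
Then
\begin{equation}\label{Y0}
Y^0(s)=\Th^0\big(s,s,X(s),X(s),\Th(s,X(s))+\delta^1(s)\big)+\delta^0(s).
\end{equation}
Since $\Th^0_y$ is bounded, $|Y^0(s)-\dg{\Th^0}(s,X(s))|\le K|\delta(s,s)|$. Hence
(H1)--(H2) give a constant $K_0$ such that
\begin{equation}\label{err}
|\cE(r,s)|\le K_0\big(|\delta(s,s)|+|\zeta(r,s)|\big).
\end{equation}
By \eqref{HJB}, $\rho(r,s)=0$ for $s\ge t+\e$. Together with \eqref{growth} and (H1)--(H2),
this yields
\begin{equation}\label{rho}
|\rho(r,s)|\le K\Big(1+|u|+\sup_{[t,T]}|X^u|\Big)^{\nu+2}\,\mathbf 1_{\{s<t+\e\}}.
\end{equation}

\medskip
\noindent{\bf Step 2. The energy estimate.}
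Let $\Omega_N=\{|\xi|+|u|\le N\}$. Take any $\cF_t$-measurable $A\subseteq\Omega_N$ of
positive probability, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P(\cdot\,|A))$. The
constants below may depend on $N$, but not on $A$, $r$ or $\e$. By \eqref{rho} and the usual
moment bounds for $X^u$, we have $\|\rho(r,s)\|\le K\mathbf 1_{\{s<t+\e\}}$. Set
\[
I(\tau)=(t+\e-\tau)^++\int_\tau^T\|\delta(s,s)\|\,ds .
\]
Apply It\^o's formula to $e^{2K_0^2s}|\delta(r,s)|^2$, and use \eqref{err} and
$2K_0|\delta||\zeta|\le2K_0^2|\delta|^2+\frac12|\zeta|^2$. For $r\le\tau\le\tau'\le T$ we get
\begin{align*}
\|\delta(r,\tau')\|^2+\int_{\tau'}^T\|\zeta(r,s)\|^2ds
&\le K\int_{\tau'}^T\|\delta(r,s)\|\big(\|\rho(r,s)\|+\|\delta(s,s)\|\big)ds\\
&\le K\,I(\tau)\sup_{s\ge\tau}\|\delta(r,s)\|.
\end{align*}
Taking the supremum over $\tau'$, we obtain
\begin{equation}\label{energy}
\sup_{s\ge\tau}\|\delta(r,s)\|+\Big(\int_\tau^T\|\zeta(r,s)\|^2ds\Big)^{1/2}\le K\,I(\tau),
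\qquad t\le r\le\tau\le T.
\end{equation}
In particular $\|\delta(s,s)\|\le KI(s)$, and Gronwall's inequality gives
$I(\tau)\le K(t+\e-\tau)^+$.

Now use \eqref{err} and \eqref{energy} with $r=t$. The choice $\tau=t+\e$ shows that
$\|\cE(t,s)\|=0$ for almost every $s\ge t+\e$. The choice $\tau=t$ shows that
$\int_t^T\|\cE(t,s)\|^2ds\le K\e^2$. By the Cauchy--Schwarz inequality,
$\int_t^T\|\cE(t,s)\|ds\le K\e^{3/2}$. Since $A$ is arbitrary, \eqref{energy} and
\eqref{diff} imply that, almost surely on $\Omega_N$,
\begin{equation}\label{expansion}
|\delta(t,t)|\le K\e,\qquad
\Big|\delta(t,t)-\E\Big[\int_t^{t+\e}\rho(t,s)\,ds\,\Big|\,\cF_t\Big]\Big|\le K\e^{3/2}.
\end{equation}

\medskip
\noindent{\bf Step 3. Conclusion.}
The sets $\Omega_N$ exhaust $\Omega$. For $\e=0$, \eqref{expansion} and \eqref{Y0} give
$J(t,\xi;\bar\Psi)=\dg{\Th^0}(t,\xi)$. As $\e\downarrow0$, the first bound in
\eqref{expansion} gives $Y(t)\to\Th(t,\xi)$. The functions $R,R^0$ and the paths of $X^u$
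are continuous. So the second bound and conditional dominated convergence, justified on
$\Omega_N$ by \eqref{rho}, give
\[
\frac{\delta^1(t)}\e\to R(t,\xi,u),\qquad
\frac{\delta^0(t)}\e\to R^0(t,t,\xi,\xi,\Th(t,\xi),u).
\]
Insert these limits in \eqref{Y0} at $s=t$. As $\Th^0$ is differentiable in $y$,
\[
\frac{J(t,\xi;\Psi^\e)-\dg{\Th^0}(t,\xi)}{\e}\to
\dg{\Th^0_y}(t,\xi)\,R(t,\xi,u)+R^0(t,t,\xi,\xi,\Th(t,\xi),u).
\]
By \eqref{Lambda}, the limit is $\Lambda(t,\xi,u)\ge0$. This proves
Theorem \ref{thm:ver}.\qed

\section{Proof of Well-Posedness}\label{sec:proofs}

Throughout this section (H4) holds and $\alpha\in(0,1)$ is fixed.

\subsection{The Linear Equation}

Let $\Gamma(s,x;r,\mu)$, $s<r$, be the fundamental solution of $\partial_s+\cL$. It is the
transition density of the diffusion with generator $\cL$ \cite[Chapter 6, \S\S4--5]{Friedman}.
For bounded continuous $\eta$ and $f$, put
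\[
\cS(\eta,f)(s,x)=\int_{\R^n}\Gamma(s,x;T,\mu)\eta(\mu)\,d\mu
+\int_s^T\!\!\int_{\R^n}\Gamma(s,x;r,\mu)f(r,\mu)\,d\mu\,dr,
\]
with $\cS(\eta,f)(T,\cdot)=\eta$. We use three classical facts.

\begin{enumerate}[(P1)]
\item The kernel $\Gamma$ and its derivatives $\Gamma_s,\Gamma_x,\Gamma_{xx}$ are continuous,
$\Gamma_s+\cL\Gamma=0$, $\int\Gamma\,d\mu=1$, and for some $c>0$
\[
|\partial_x^j\Gamma(s,x;r,\mu)|\le K(r-s)^{-(n+j)/2}e^{-c|x-\mu|^2/(r-s)},\qquad j=0,1,2;
\]
see \cite[Chapter IV, \S\S11--13]{LSU}.

\item If $\eta\in C^3_b$ and $|f|_\alpha<\infty$, then the problem $w_s+\cL w+f=0$,
$w(T,\cdot)=\eta$, has a solution whose $C^{1+\alpha/2,2+\alpha}$ norm is at most
$K(\|\eta\|_{C^3_b}+|f|_\alpha)$; see \cite[Chapter IV, Theorem 5.1]{LSU}.

\item If $w$ is a bounded classical solution of that problem on $[t,T]\times\R^n$, with $f$
bounded and continuous, then $w=\cS(\eta,f)$ there. This is It\^o's formula along the
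diffusion, since a bounded local martingale is a martingale.
\end{enumerate}

For $\lambda\ge0$, define the norms
\[
\|f\|_\lambda=\sup_{(s,x)\in Q}e^{-\lambda(T-s)}|f(s,x)|,\qquad
\|w\|_{1,\lambda}=\|w\|_\lambda+\|w_x\|_\lambda .
\]
They satisfy $\|f\|_\lambda\le\|f\|_0\le e^{\lambda T}\|f\|_\lambda$. The next lemma is a
standard consequence of (P1) and (P3), and we include its proof.

\begin{lemma}\label{lem}
Let $\eta\in C^2_b$, $f\in C_b(Q)$ and $w=\cS(\eta,f)$. There are constants $C$ and $K$,
depending only on $a$, $T$ and $\alpha$, such that
\begin{align}
\|w\|_{1,\lambda}&\le C\big(\|\eta\|_{C^1_b}+\lambda^{-1/2}\|f\|_\lambda\big)
\qquad\text{for all }\lambda\ge1,\label{lin}\\
|w|_\alpha+|w_x|_\alpha&\le K\big(\|\eta\|_{C^2_b}+\|f\|_0\big).\label{holder}
\end{align}
If moreover $|f|\le\beta+\kappa|w_x|$ for a bounded function $\beta$ and a constant
$\kappa\ge0$, then
\begin{equation}\label{absorb}
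\|w\|_{1,\lambda}\le2C\big(\|\eta\|_{C^1_b}+\lambda^{-1/2}\|\beta\|_\lambda\big)
\qquad\text{for all }\lambda\ge1+4C^2\kappa^2 .
\end{equation}
The same holds with $[t,T]$ in place of $[0,T]$.
\end{lemma}

\begin{proof}
For $s<r$ let $z^r(s,x)=\int\Gamma(s,x;r,\mu)f(r,\mu)\,d\mu$. By (P1),
\begin{equation}\label{z}
|\partial_x^jz^r|\le K(r-s)^{-j/2}\sup|f(r,\cdot)|\quad(j=0,1,2),\qquad
|z^r_s|\le K(r-s)^{-1}\sup|f(r,\cdot)| .
\end{equation}
Since $\int_s^T(r-s)^{-1/2}e^{-\lambda(r-s)}dr\le2\lambda^{-1/2}$, this gives \eqref{lin}
when $\eta=0$. For the terminal part, $|\cS(\eta,0)|\le\sup|\eta|$, and
$\int\Gamma_x\,d\mu=0$ gives
\[
|\cS(\eta,0)_x(s,x)|\le\int|\Gamma_x(s,x;T,\mu)|\,|\eta(\mu)-\eta(x)|\,d\mu
\le K\sup|\eta_x| .
\]
This proves \eqref{lin}. Estimate \eqref{absorb} follows because
$C\kappa\lambda^{-1/2}\le\frac12$.

By (P3), $\eta=\cS(\eta,-\cL\eta)$, so $w=\eta+\cS(0,f+\cL\eta)$. It therefore suffices to
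prove \eqref{holder} for $\eta=0$ and $|f|\le1$. Let $s\le s'<r$, $\tau=r-s'$ and
$\varrho=|x-x'|+(s'-s)^{1/2}$. By \eqref{z}, the function $\phi=z^r(s,\cdot)-z^r(s',\cdot)$
satisfies $|\phi|\le K\varrho^2/\tau$ and $|\phi_{xx}|\le K/\tau$. Landau's inequality
$\sup|\phi_x|^2\le K\sup|\phi|\,\sup|\phi_{xx}|$ gives $|\phi_x|\le K\varrho/\tau$. Using
\eqref{z} again, we see that the increment of $(z^r,z^r_x)$ between $(s,x)$ and $(s',x')$ is
at most
\[
K\min\{\tau^{-1/2},\varrho/\tau\}\le K\varrho^\alpha\tau^{-(1+\alpha)/2}.
\]
Integration over $r\in(s',T)$ gives $K\varrho^\alpha$. By \eqref{z}, the remaining range
$r\in(s,s')$ contributes at most $K(s'-s)^{1/2}\le K\varrho^\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wp}}

Write $\pi=(t,\tx,y)\in[0,T]\times\R^n\times\R^m$ for the parameter. We look for
$v=(v^1,v^2,v^3):Q\to\R^m\times\R\times\R^m$, which is to equal
$(\Th,\Th^0,(\Th^0_y)^\top)$. For $D\in\mathbb D$ and
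$p=(p^1,p^2,p^3)\in\R^{m\times n}\times\R^{1\times n}\times\R^{m\times n}$, define
\[
F(\pi,s,x,D,p)=\begin{pmatrix}p^1\tilde b+\tilde g\\ p^2\tilde b+G(p^2)\\
p^3\big[\tilde b+\nabla G(p^2)\big]\end{pmatrix},\qquad
\eta^\pi(x)=\begin{pmatrix}h(x)\\ h^0(t,\tx,x,y)\\ h^0_y(t,\tx,x,y)^\top\end{pmatrix}.
\]
Here $\tilde b$ and $\tilde g$ are evaluated at $(s,x,D)$,
$G(\cdot)=\tilde g^0(t\wedge s,s,\tx,x,D,\cdot)$, and $\nabla G$ is the gradient of $G$
written as a column. The argument $t\wedge s$ only serves to extend the equation to $s<t$.
By (H4),
\begin{gather}
|F|\le K(1+|p|),\qquad\|\eta^\pi\|_{C^2_b}\le K,\qquad
\|\eta^\pi-\eta^{\pi'}\|_{C^1_b}\le K|\pi-\pi'|,\label{F1}\\
\text{$F$ is Lipschitz in all its variables on each set $\{|p|\le M\}$.}\label{F2}
\end{gather}
All constants below are independent of $D$, $\pi$ and $\lambda$.

\medskip
\noindent{\bf Step 1. The frozen system.}
Given a continuous $D:Q\to\mathbb D$ and a parameter $\pi$, consider the local equation
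\begin{equation}\label{frozen}
v=\cS\big(\eta^\pi,\,F(\pi,\cdot,\cdot,D,v_x)\big).
\end{equation}
Each row $F^i$ is globally Lipschitz in $p^i$. The only other dependence on $p$ is that of
$F^3$ on $p^2$. So we can solve for $v^1,v^2,v^3$ in turn. By Lemma \ref{lem}, each is the
unique fixed point of a contraction of the Banach space $\{w:\ w,w_x\in C_b(Q)\}$, with norm
$\|\cdot\|_{1,\lambda}$ and $\lambda$ large. Denote the solution by $v[D,\pi]$. Its first
component $v^1[D]$ does not depend on $\pi$.

By \eqref{F1}, we may apply \eqref{absorb} with $\beta=\kappa=K$ and one fixed $\lambda$, and
then \eqref{holder}. This gives constants $M$ and $K$ such that every $v=v[D,\pi]$ satisfies
\begin{equation}\label{bound}
\|v\|_{1,0}\le M,\qquad|v|_\alpha+|v_x|_\alpha\le K .
\end{equation}

\medskip
\noindent{\bf Step 2. Stability.}
Let $D-D'$ be bounded. The difference $w=v[D,\pi]-v[D',\pi']$ equals
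$\cS(\eta^\pi-\eta^{\pi'},f)$, where
$|f|\le K(|\pi-\pi'|+|D-D'|+|w_x|)$ by \eqref{F2} and \eqref{bound}. Hence \eqref{absorb}
provides a constant $\lambda_*$ such that
\begin{equation}\label{stab}
\|v[D,\pi]-v[D',\pi']\|_{1,\lambda}\le K\big(|\pi-\pi'|+\lambda^{-1/2}\|D-D'\|_\lambda\big),
\qquad\lambda\ge\lambda_* .
\end{equation}
Taking $D'=D$ and $\lambda=\lambda_*$, we obtain, with $M_1=Ke^{\lambda_*T}$,
\begin{equation}\label{lip}
\|v[D,\pi]-v[D,\pi']\|_{1,0}\le M_1|\pi-\pi'| .
\end{equation}
The constant $M_1$ is now fixed, while $\lambda$ in \eqref{stab} is still free.

\medskip
\noindent{\bf Step 3. The identity $\partial_yv^2=(v^3)^\top$.}
For $k\in\R^m$ let $v=v[D,(t,\tx,y)]$ and $\bar v=v[D,(t,\tx,y+k)]$. Since $F$ does not
depend on $y$, the function $w=\bar v^2-v^2-k^\top v^3$ equals $\cS(\eta,f)$, where
\begin{align*}
\eta&=h^0(t,\tx,\cdot,y+k)-h^0(t,\tx,\cdot,y)-h^0_y(t,\tx,\cdot,y)k,\\
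f&=w_x\big[\tilde b+\nabla G(v^2_x)\big]
+\big[G(\bar v^2_x)-G(v^2_x)-(\bar v^2_x-v^2_x)\nabla G(v^2_x)\big].
\end{align*}
Taylor's formula and \eqref{lip} give $\|\eta\|_{C^1_b}\le K|k|^2$ and
$|f|\le K|w_x|+K|k|^2$. By \eqref{absorb} with one fixed $\lambda$, we have
$|w|\le K|k|^2$. This proves the identity.

\medskip
\noindent{\bf Step 4. The contraction.}
For continuous $D:Q\to\mathbb D$, put $\pi_D(s,x)=(s,x,v^1[D](s,x))$ and
\[
\Phi(D)(s,x)=\big(v^1,v^1_x,v^2,v^2_x,(v^3)^\top\big)[D,\pi](s,x)\Big|_{\pi=\pi_D(s,x)},
\]
where the $x$-derivatives are taken before $\pi$ is substituted. By \eqref{bound}, the
increment of $\pi_D$ between points at parabolic distance $\varrho\le1$ is at most
$K\varrho^\alpha$. So \eqref{bound} and \eqref{lip} give
\begin{equation}\label{PhiHolder}
|\Phi(D)|_\alpha\le K .
\end{equation}
In particular, $\Phi$ maps $C_b(Q;\mathbb D)$ into itself.

Let $D,D'\in C_b(Q;\mathbb D)$. At each point $(s,x)$, first replace $\pi_D(s,x)$ by
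$\pi_{D'}(s,x)$, using \eqref{lip}. Then replace $D$ by $D'$ with the parameter held fixed.
By \eqref{stab} with $\pi=\pi'$,
\begin{align*}
\|\Phi(D)-\Phi(D')\|_\lambda
&\le M_1\|v^1[D]-v^1[D']\|_\lambda+\sup_\pi\|v[D,\pi]-v[D',\pi]\|_{1,\lambda}\\
&\le K(M_1+1)\lambda^{-1/2}\|D-D'\|_\lambda .
\end{align*}
For large $\lambda$ this is a contraction. Hence $\Phi$ has a unique fixed point $D^*$ in
$C_b(Q;\mathbb D)$.

\medskip
\noindent{\bf Step 5. Existence and regularity.}
Let $v=v[D^*,\pi]$, and define $\Th=v^1$ and $\Th^0(t,s,\tx,x,y)=v^2(s,x)$. By Step 3,
$\Th^0_y=(v^3)^\top$. The relation $D^*=\Phi(D^*)$ therefore says that $D^*$ is the function
\eqref{D} associated with $(\Th,\Th^0)$. By \eqref{bound} and \eqref{lip}, the functions
$\Th^0,\Th^0_x,\Th^0_y$ are bounded and jointly continuous.

By \eqref{F1}, \eqref{F2}, \eqref{bound} and \eqref{PhiHolder}, we have
$|F(\pi,\cdot,\cdot,D^*,v_x)|_\alpha\le K$. Apply (P2) and (P3) to the first two rows of
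\eqref{frozen}. They show that $v^1$ and $v^2$ are bounded in $C^{1+\alpha/2,2+\alpha}$
uniformly in $\pi$, and that \eqref{semi} holds for $t\le s$. By this uniform bound,
$\Th^0_{xx}$ is the uniform limit of difference quotients of $\Th^0_x$, so it is jointly
continuous. By \eqref{semi}, so is $\Th^0_s$. Finally, $v$, $v^1_x$ and $v^2_x$ are Lipschitz
in $(\pi,x)$ uniformly in $s$. Hence $D^*$ is Lipschitz in $x$.

\medskip
\noindent{\bf Step 6. Uniqueness.}
Let $(\Th,\Th^0)$ be any classical solution with $\Th,\Th_x,\Th^0,\Th^0_x$ bounded, and let
$D$ be the continuous function \eqref{D}. Consider
\[
w=\Th-v^1[D]\ \text{ on }Q,\qquad\text{or}\qquad
w=\Th^0(t,\cdot,\tx,\cdot,y)-v^2[D,\pi]\ \text{ on }[t,T]\times\R^n .
\]
By (P3), in both cases $w=\cS(0,f)$ with $|f|\le K|w_x|$. So $w=0$ by \eqref{absorb}.
Step 3 then gives $\Th^0_y=(v^3[D,\pi])^\top$, and hence $D=\Phi(D)$. By \eqref{PhiHolder},
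$D$ is bounded, so $D=D^*$. Thus $(\Th,\Th^0)$ is the solution of Step 5. This proves
Theorem \ref{thm:wp}.\qed

\end{document}
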